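# A Short Proof of the Pruning Theorem for Networks of Cyclostationary Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse power spectral density of a linear network links true neighbors, but it also links nodes that merely share a child. For cyclostationary inputs, the main theorem of Doddi, Talukdar, Deka and Salapaka states that each such spurious link carries a positive semi-definite block. We prove this theorem in a few lines, for every period and every graph. The only property of lifting that the proof uses is that it commutes with multiplication by a constant. The earlier proofs rely on a closed form for the lifted filters, which fails for periods greater than one. We also give a precise generic converse and an example showing that exceptions occur.

## I. Introduction

Power grids, buildings and consensus protocols are commonly modeled as networks of linear systems whose interconnections are unknown. One may find the interconnections actively, by perturbing nodes, or passively, from recorded time series. This article concerns a theorem that underlies the passive approach when the statistics of the inputs vary periodically.

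In static models of power grids, the signs of the inverse covariance distinguish neighbors from two-hop neighbors [1], [2]. For stationary time series, Materassi and Salapaka [3] recover the moral graph by Wiener filtering, and Talukdar et al. [4] remove its spurious links using the phase of the filters. The moral graph of a cyclostationary network is obtained in [5]. Doddi, Talukdar, Deka and Salapaka [6, Theorem 3.1] then prune it by a semi-definiteness test, and [7] extends their argument to complex gains.

The proofs in [6] and [7] are the only ones we know for a general period. After factoring the inverse spectral density, they take three steps:

1. derive a closed form for each lifted filter in fractional powers of $z$;
2. express the spectrum of the lifted noise through that of the physical forcing;
3. cancel the nodal transfer functions and use the positivity of the forcing spectrum.

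The stationary proof [4, Theorems 2 and 3] performs the same cancellation inside explicit formulas for the Wiener filters.

We keep the standard factorization and omit all three steps. Two filters entering the same node are positive multiples of each other, so their lifts are too, and this alone fixes the sign. The sign has the same origin as in the works above; our contribution is to show that nothing needs to be evaluated to obtain it. This also repairs the argument, since the closed form in step 1 is incorrect for periods greater than one.

Section II sets up the model. Section III proves the theorem and then discusses its converse. Section IV contains two examples, and Section V concludes.

**Notation:** $A'$ is the transpose and $A^*$ the conjugate transpose of $A$. We write $A\succeq0$ (respectively $A\succ0$) if $A$ is Hermitian and positive semi-definite (respectively definite). For an $mT\times mT$ matrix, $A_{ji}$ is its $(j,i)$ block of size $T\times T$, written $\boldsymbol B_j'A\boldsymbol B_i$ in [6]. Finally, $\iota:=\sqrt{-1}$.

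## II. Linear Network Model with Cyclostationary Inputs

### A. Cyclostationary Processes

Zero mean processes are *jointly wide sense cyclostationary* with period $T$ if their auto- and cross-correlations are unchanged when both time arguments are shifted by $T$. The case $T=1$ is wide sense stationarity.

### B. The Network

Following [6], nodes $k=1,\dots,m$ obey

$$\sum_{n=1}^{l}a_{n,k}\frac{d^nx_k}{dt^n}=\sum_{i}b_{ki}(x_i-x_k)+p_k ,$$

with $a_{n,k}$ real, $b_{ki}\ge0$ and $b_{kk}=0$. The object of study is the discretization of this system by the bilinear transform. It is the *linear dynamical model* (LDM)

$$x_k=\sum_i h_{ki}*x_i+e_k , \tag{1}$$

in which $h_{ki}$ has transfer function

$$\mathsf h_{ki}(z)=\frac{b_{ki}}{\mathsf S_k(z)},\qquad \mathsf S_k(z):=\sum_{n=1}^l a_{n,k}s^n+\sum_r b_{kr},\qquad s:=\frac{2(1-z^{-1})}{\Delta t\,(1+z^{-1})}. \tag{2}$$

The noises $e_k$ are mutually uncorrelated. The noises and states have zero mean and are jointly cyclostationary with period $T$.

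Node $k$ is a *child* of $i$ if $b_{ki}>0$. Two nodes are *neighbors* if one is a child of the other, and the neighboring pairs form the *topology*. Distinct nodes that share a neighbor but are not themselves neighbors are *strict two-hop neighbors*.

### C. Lifting to Stationary Vector Processes

Group the samples as $X_k(n):=[x_k(nT),\dots,x_k(nT+T-1)]'$, and define $E_k$ from $e_k$ in the same way. A shift by $T$ becomes a shift by one, so the stacked vectors $X$ and $E$ are wide sense stationary. This is the classical lifting [8]. For $0\le p<T$,

$$(h*x)(nT+p)=\sum_{r\in\mathbb Z}\sum_{q=0}^{T-1}h(rT+p-q)\,x((n-r)T+q).$$

Thus (1) reads $X=\mathbb H*X+E$, where the frequency response $\mathbb H(\omega)$ has blocks

$$[\mathsf H_{ki}(\omega)]_{pq}=\sum_{r\in\mathbb Z}h_{ki}(rT+p-q)\,e^{-\iota r\omega}. \tag{3}$$

If $\mathsf h_{ki}$ has a pole on the unit circle, (3) is read as a rational function of $e^{\iota\omega}$. The words "all $\omega$" then omit the finitely many poles, at which the model is undefined.

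Let $\Phi$ denote power spectral density. The LDM is *well-posed* if $I-\mathbb H(\omega)$ is invertible for almost every $\omega$. It is *topologically detectable* if $\Phi_{E_k}(\omega)\succ0$ for all $k$ and $\omega$.

## III. Learning the Topology from the Inverse Spectral Density

### A. The Moral Graph

Consider a well-posed and topologically detectable LDM, and put $A:=I-\mathbb H$ and $Q_k:=\Phi_{E_k}^{-1}\succ0$. A filter with frequency response $A$ turns a spectral density $\Phi$ into $A\Phi A^*$ [9, Ch. 11]. Since $A$ maps $X$ to $E$, we have $A\Phi_XA^*=\Phi_E$, and hence $\Phi_X^{-1}=A^*\Phi_E^{-1}A$. The noises are uncorrelated, so $\Phi_E$ is block diagonal and

$$K_{ji}:=(\Phi_X^{-1})_{ji}=\sum_{k=1}^m A_{kj}^*\,Q_k\,A_{ki}. \tag{4}$$

A density is determined only almost everywhere. As in [6], the value of $\Phi_X^{-1}$ at an individual frequency means $A^*\Phi_E^{-1}A$, which is defined even where $A$ is singular.

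For $i\ne j$, the $k$th term of (4) vanishes unless $k=i$, $k=j$, or $k$ is a common child of $i$ and $j$. The common children are the source of the spurious links in the moral graph.

### B. Pruning Strict Two-Hop Neighbors

The following is Theorem 3.1 of [6].

**Theorem 3.1.** *In a well-posed and topologically detectable LDM, let $i$ and $j$ be strict two-hop neighbors, or more generally any distinct nodes that are not neighbors. Then $K_{ji}(\omega)\succeq0$ for all $\omega\in[0,2\pi)$.*

*Proof.* Since $A_{ij}=A_{ji}=0$, only common children $k$ of $i$ and $j$ contribute to (4). For such a $k$, (2) gives $h_{ki}=c\,h_{kj}$ with the constant $c=b_{ki}/b_{kj}>0$. Formula (3) is linear in the filter, so $A_{ki}=c\,A_{kj}$. The $k$th term of (4) is therefore

$$c\,A_{kj}^*\,Q_k\,A_{kj}\succeq0,$$

and a sum of positive semi-definite matrices is positive semi-definite. ∎

Nothing in the rest of the article is needed for this proof.

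**Remark 1.** The proof uses (2) only to see that filters entering one node are positive multiples of each other. It therefore applies to any discretization, and to the finite impulse response network simulated in [6].

It also covers complex gains. If $b_{ki}/b_{kj}$ has the same argument $\varphi$ for every common child $k$, the same lines give $e^{-\iota\varphi}K_{ji}\succeq0$. Every nonzero eigenvalue of $K_{ji}(\omega)$ then has argument $\varphi$. This is the constant phase property of spurious links in [7, Theorems 3.2 and 3.4].

We turn to true links. When $i$ and $j$ are neighbors, the terms $k=j$ and $k=i$ of (4) must be kept:

$$K_{ji}=-Q_j\mathsf H_{ji}-\mathsf H_{ij}^*Q_i+R. \tag{5}$$

Here $R$ is the sum over common children, and $R\succeq0$ by the proof above. Theorem 3.2 of [6] rewrites the hypothesis $K_{ji}\succeq0$ in expanded form, and (5) is the correct expansion (see Section IV-B). A remark in [6] calls the neighbors satisfying this hypothesis pathological. The next theorem makes that precise by adapting the zero frequency and imaginary part tests of [4, Theorems 5 and 4] to a general period. A related measure zero statement, for a different test, is [7, Theorem 3.3].

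**Theorem 3.2.** *Consider a well-posed and topologically detectable LDM whose filters have no poles on the unit circle, and let $b_{ji}>0$.*

1. *If $i$ and $j$ have no common child, then $K_{ji}(0)\not\succeq0$.*
2. *Suppose that $a_{n,j}\ne0$ for some odd $n$, and replace each $e_k$ by $\sigma_ke_k$ with $\sigma_k>0$. There is at most one value of $\sigma_j/\sigma_i$ for which $K_{ji}(\omega)\succeq0$ can hold for all $\omega$.*

*Proof.* For $|\zeta|=1$, put $v:=[1,\zeta,\dots,\zeta^{T-1}]'$ and choose $\omega$ with $e^{\iota\omega}=\zeta^T$. Substituting $n=rT+p-q$ in (3) gives $\mathsf H_{ji}(\omega)v=\mathsf h_{ji}(\zeta)v$, and likewise for $\mathsf H_{ij}$. With $w_k:=v^*Q_k(\omega)v>0$, equation (5) yields

$$v^*K_{ji}(\omega)v=-w_j\mathsf h_{ji}(\zeta)-w_i\overline{\mathsf h_{ij}(\zeta)}+v^*Rv. \tag{6}$$

For part 1, take $\zeta=1$. Then $s=0$, so $\mathsf h_{ji}(1)>0$ and $\mathsf h_{ij}(1)\ge0$. As $R=0$, the quantity (6) is negative.

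For part 2, note that $s=\iota\nu$ runs over the imaginary axis as $\zeta\ne-1$ runs over the unit circle. By hypothesis, $\operatorname{Im}\mathsf S_j$ is a nonzero polynomial in $\nu$. We can thus fix $\zeta$ with $\operatorname{Im}\mathsf h_{ji}(\zeta)\ne0$. Rescaling the noises replaces $w_k$ by $\sigma_k^{-2}w_k$. If $K_{ji}(\omega)\succeq0$, then (6) is real, so

$$\sigma_j^{-2}w_j\operatorname{Im}\mathsf h_{ji}(\zeta)=\sigma_i^{-2}w_i\operatorname{Im}\mathsf h_{ij}(\zeta).$$

The left side is nonzero, so at most one ratio $\sigma_j/\sigma_i$ is possible. ∎

### C. The Learning Rule

With exact spectra, the semi-definiteness test of [6] amounts to one rule:

> Join distinct nodes $i$ and $j$ if and only if $K_{ji}(\omega)\not\succeq0$ for some $\omega$.

The rule is symmetric because $K_{ij}=K_{ji}^*$. By Theorem 3.1, it never produces a false link. Suppose, in the setting of Theorem 3.2, that every node has a derivative term of odd order, as in RC networks and damped swing equations. Then the rule returns exactly the topology for all noise amplitudes $(\sigma_1,\dots,\sigma_m)$ outside finitely many hyperplanes, at most one for each link.

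## IV. Examples

Take four nodes with $l=1$, $a_{1,k}=\Delta t/4$ and

$$b_{12}=b_{21}=b_{14}=b_{24}=b_{31}=b_{32}=\tfrac14,$$

all other gains being zero. Then $\mathsf S_k(z)=1/(1+z^{-1})$ for $k=1,2,3$, and every nonzero filter equals $\mathsf h(z)=(1+z^{-1})/4$. The only feedback loop has gain $|\mathsf h|^2\le1/4$, so the model is stable and well-posed.

### A. The Lifted Filter

Lemma 2.1 of [6], repeated in [7], asserts that the lift of $\mathsf h$ is $D(z^{1/T})\,\mathsf h(z^{1/T})$, where $D(z)=[z^{q-p}]_{p,q}$. This matrix has rank at most one. For $T=2$, however, (3) gives

$$\mathsf H(\omega)=\frac14\begin{bmatrix}1&e^{-\iota\omega}\\1&1\end{bmatrix},$$

which has rank two for $0<\omega<2\pi$. The true lift is the pseudocirculant matrix (3), familiar from block filtering [10]. Theorem 3.1 shows that the main conclusion of [6] survives this error.

### B. A True Link That Is Pruned

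Let $T=1$, and take white noises with $Q_1=Q_2=Q_4=1$ and $Q_3=8$. Nodes $1$ and $2$ are neighbors with the common child $3$, and (5) gives

$$K_{12}(\omega)=-2\operatorname{Re}\mathsf h(e^{\iota\omega})+8|\mathsf h(e^{\iota\omega})|^2=\tfrac12(1+\cos\omega)\ge0.$$

The rule misses this link, so the exceptional ratio in Theorem 3.2 can occur.

The example also shows that the expansion printed in [6, Theorem 3.2(2)] must be replaced by (5). For $T=1$, the printed expression divides by $\mathsf S_j^*$ and $\mathsf S_i$ where it should multiply. Here it equals $-2$ at $\omega=0$, whereas $K_{12}(0)=1$.

## V. Conclusions

The pruning theorem for cyclostationary networks follows from the factorization of the inverse spectral density and the proportionality of the filters entering each node. No closed form for the lifted filters and no spectrum of the physical forcing is required. For damped networks, the resulting test is exact for generic noise amplitudes. These statements concern exact spectra; estimation from finitely many samples is not treated here.
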